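# How Much Independence Does Private Component Extraction Need? Sharp Bounds for Correlation-Based Multiview Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multiview methods encode each view into a shared code, learned by maximizing cross-view correlation, and a private code, trained to be independent of the shared one. Lyu et al. (2022) state that this criterion identifies the private components, and they promote independence with a maximal correlation regularizer. For smooth networks, the statement fails once the private dimension is at least two. This work shows that it holds for piecewise affine (e.g., ReLU) generators and encoders under a mild condition on the private density, and determines how accurately independence must be enforced.

Let $D$ and $k\ge3$ be the shared and private dimensions, and suppose that a latent traversal crosses at most $n$ linear regions. For Lipschitz maps and smooth, strongly log-concave private densities, the least maximal correlation compatible with a constant amount of entanglement has exact order $n^{-2-\min\{D,k\}/2}$. For mutual information, the order is $n^{-4}$. We also show that the minimax rate of private component extraction from $N$ samples, over classes of $2^W$ models, is $(Wn^4/N)^{1/5}$.

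## 1 Introduction

Multiview data are often modeled as nonlinear mixtures of a shared component and view-specific private components. The shared component can be identified by matching the views (von Kügelgen et al., 2021; Lyu et al., 2022). Tasks such as style transfer also need the private components. For these, Lyu et al. (2022) require the two codes of each view to be independent. Their Theorem 2 asserts that this identifies the private components, while their finite-sample Theorem 3 covers only the shared one.

A regularizer never produces exact independence. This raises a quantitative question: *how small must the dependence between the codes be before it certifies that the private component has been extracted?* We answer it with matching bounds and examples. The contributions are as follows.

**(i) Private Component Identification.** A standard rotation argument refutes Theorem 2 of Lyu et al. (2022) as stated. We prove its conclusion for piecewise affine generators and encoders, with no restriction on the law of the learned codes.

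**(ii) Stability under Approximate Independence.** We bound the leakage of shared information into the private code by the maximal correlation regularizer, and also by mutual information.

**(iii) Matching Examples.** We construct entangled encoders at both thresholds. They show that the exponent for maximal correlation grows with the latent dimensions, while the exponent for mutual information does not.

**(iv) Finite-Sample Analysis.** We give matching upper and lower bounds for private component extraction from $N$ samples.

**Notation.** Conventions are collected in Appendix A.

## 2 Background: Latent Correlation and the Independence Constraint

### 2.1 The Learning Criterion

The views are $x^{(q)}=g^{(q)}(z,c^{(q)})\in\mathbb R^{M_q}$ for $q=1,2$, where the $g^{(q)}$ are unknown and injective. An encoder $f^{(q)}=(f^{(q)}_{\rm S},f^{(q)}_{\rm P})$ has $D$ shared and $D_q$ private outputs.

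Lyu et al. (2022) maximize the correlation of the whitened shared outputs over injective encoders. With unlimited data, every maximizer is *matched*: the maps $h^{(q)}=f^{(q)}\circ g^{(q)}$ are injective, and $f_{\rm S}^{(1)}(x^{(1)})=f_{\rm S}^{(2)}(x^{(2)})$ almost surely. In all our examples both shared outputs equal $z$, so the examples become maximizers after whitening.

We study view 1 and drop its superscript. Write $(\hat z,\hat c)=f(x)$, $k=D_1$ and $m=\min\{D,k\}$. The criterion also requires $\hat z$ and $\hat c$ to be independent. It promotes this through
$$\mathcal R=\sup_{\phi,\phi'}\big|{\rm Corr}\big(\phi(\hat z),\phi'(\hat c)\big)\big|,$$
which is the maximal correlation of Rényi (1959). We compare $\mathcal R$ with the mutual information $\mathcal I=I(\hat z;\hat c)$. Each vanishes exactly under independence.

### 2.2 Smooth Encoders Need Not Extract the Private Component

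Let $k\ge2$, let $c$ be standard Gaussian, and let $g^{(1)},g^{(2)},f^{(2)}$ be identity maps. Set $\hat z=z$, and obtain $\hat c$ by rotating $(c_1,c_2)$ through the angle $z_1$. These encoders are smooth and matched. Given $z$, the code $\hat c$ is standard Gaussian, so $\mathcal R=0$. Yet $\hat c$ is not a function of $c$.

This contradicts Theorem 2 of Lyu et al. (2022). Its proof infers from independence that the derivative of $\hat c$ with respect to $\hat z$, at fixed $c$, vanishes. That inference is invalid. The obstruction itself is familiar from nonlinear ICA (Hyvärinen & Pajunen, 1999).

## 3 Understanding the Independence Constraint

### 3.1 Multiview as Piecewise Affine Mixtures

The experiments of Lyu et al. (2022) use ReLU networks, which cannot represent the rotation above exactly.

Call a map *piecewise affine* (PA) if it is continuous and its domain splits into finitely many convex polyhedral *regions* on which it is affine. Its *traversal number* is at most $n$ if the regions can be chosen so that almost every line parallel to a coordinate axis meets at most $n$ of them. A ReLU network with hidden widths $d_1,d_2,\dots$ has traversal number at most $\prod_i(d_i+1)$.

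**Assumption 1 (Group Independence).** The variables $z,c^{(1)},c^{(2)}$ are independent, with positive densities on $\mathcal Z=(0,1)^D$, $\mathbb R^{D_1}$ and $\mathbb R^{D_2}$, respectively. The density of $z$ is denoted by $p_z$. The density $p$ of $c=c^{(1)}$ is continuous.

**Learning Goals.** We measure entanglement by
$$\mathcal E=\mathbb E\Big\|\frac{\partial\hat c}{\partial z}\Big\|_F^2,\qquad \mathcal S=\mathbb E\big|\hat c-\mathbb E[\hat c\mid c]\big|^2 .$$
The *leakage* $\mathcal E$ is the metric in Theorem 3 of Lyu et al. (2022), with the roles of the two components exchanged. The *residual* $\mathcal S$ is the squared distance from $\hat c$ to the nearest function of $c$.

### 3.2 Identifiability

Say that $p$ has a *flat patch* if there are a nonempty open set $U$ and a vector $v\ne0$ such that $p(c+tv)=p(c)$ for all $c\in U$ and $|t|\le1$. Strictly log-concave densities have no flat patch. Neither do real-analytic densities, since an analytic function with a flat patch is constant along $v$ everywhere.

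**Theorem 1 (Private Component Extraction).** *Under Assumption 1, consider matched encoders for which $h^{(1)}$ and $h^{(2)}$ are PA. Then $\hat z=\gamma(z)$ and $\hat c=\delta_z(c)$, where $\gamma$ is injective and every $\delta_z$ is a bijection of $\mathbb R^k$. The map*
$$\Psi(z,y)=\delta_z^{-1}(y)$$
*is PA. If $p$ has no flat patch and $\hat z,\hat c$ are independent, then $\delta_z$ does not depend on $z$.*

Some condition on $p$ is needed: Section 4 gives a PA counterexample for the Laplace density.

The map $\Psi$ describes cross-sample generation. It returns the true private component of the sample decoded from shared code $\gamma(z)$ and private code $y$.

### 3.3 Approximate Independence

**Assumption 2.** For a constant $\Lambda\ge1$:

(a) $\Lambda^{-1}\le p_z\le\Lambda$, and $p=e^{-V}$ with $V\in C^2$ and $\Lambda^{-1}I\preceq\nabla^2V\preceq\Lambda I$.

(b) The encoders are matched and $h^{(1)},h^{(2)}$ are PA. The maps $(z,c)\mapsto\delta_z(c)$ and $\Psi$ are $\Lambda$-Lipschitz, and $\Psi$ has traversal number at most $n$.

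Constants hidden in $\lesssim$ and $\gtrsim$ depend only on $D$, $k$ and $\Lambda$.

**Theorem 2 (Stability).** *Under Assumptions 1 and 2,*
$$\mathcal S\;\lesssim\;\mathcal E\;\lesssim\;\min\Big\{\big(n^{4+m}\mathcal R^2\big)^{1/(5+m)},\ \big(n^4\mathcal I\big)^{1/5}\Big\}.$$

**Theorem 3 (Optimality).** *Let $\Lambda\ge\Lambda_0(D,k)$ and $n\ge n_0(D,k,\Lambda)$. Take identity generators and any latent densities satisfying Assumptions 1 and 2(a). Each of the following is attained by some encoders satisfying Assumption 2(b).*

*(a) If $k\ge3$: $\ \mathcal E\gtrsim1$ and $\mathcal R\lesssim n^{-2-m/2}$.*

*(b) If $k\ge3$ and $0<\varepsilon\le1$: $\ \mathcal E\gtrsim\varepsilon$ and $\mathcal I\lesssim\varepsilon^5n^{-4}$.*

*(c) If $k\ge2$ and $c$ is standard Gaussian: $\ \mathcal S\gtrsim1$ and $\mathcal I\lesssim n^{-4}$. If $k\ge D+2$, the same encoders have $\mathcal R\lesssim n^{-2-m/2}$.*

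Thus, for $k\ge3$ and every sufficiently small fixed $\varepsilon_0>0$, the infima over encoders satisfying Assumption 2(b) obey
$$\inf\{\mathcal R:\mathcal E\ge\varepsilon_0\}=\Theta\big(n^{-2-\min\{D,k\}/2}\big),\qquad \inf\{\mathcal I:\mathcal E\ge\varepsilon_0\}=\Theta\big(n^{-4}\big).$$

Part (c) shows that the thresholds are not an artifact of measuring derivatives: there the private code stays a constant distance from every function of $c$. For the first MNIST view of Lyu et al. (2022), $D=10$ and $k=20$. At these dimensions, a worst-case guarantee requires $\mathcal R\ll n^{-7}$, whereas $\sqrt{\mathcal I}\ll n^{-2}$ suffices.

### 3.4 Finite Samples

A *model* consists of latent densities satisfying Assumptions 1 and 2(a), PA generators $g^{(q)}$, and PA encoders $f^{(q)}$ on $\mathbb R^{M_q}$ with $f^{(q)}\circ g^{(q)}={\rm id}$. For an integer $W\ge1$, a *$(W,n)$-class* is a set of at most $2^W$ models with common dimensions. For any two members, we require the view-1 map $f'\circ g$ to be $\Lambda$-Lipschitz with traversal number at most $n$.

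**Theorem 4 (Sample Complexity).** *Suppose that $N$ i.i.d. pairs of views are drawn from an unknown member of a $(W,n)$-class.*

*(a) The encoder of the maximum likelihood member satisfies*
$$\mathbb E[\mathcal E]\lesssim\min\Big\{1,\Big(\frac{Wn^4}{N}\Big)^{1/5}\Big\},\qquad \mathbb E\Big\|\frac{\partial\hat z}{\partial c}\Big\|_F^2\lesssim\frac WN .$$

*(b) Let $k\ge3$ and $W\le n^k$, with $\Lambda,n$ as in Theorem 3. For every $N$ there is a $(W,n)$-class, whose encoders are $\Lambda$-bi-Lipschitz and in which $z$ is observed directly, with the following property. Every estimator that returns a $\Lambda$-bi-Lipschitz encoder has, under some member,*
$$\mathbb E[\mathcal E]\gtrsim\min\Big\{1,\Big(\frac{Wn^4}{N}\Big)^{1/5}\Big\}.$$

Theorem 3 of Lyu et al. (2022) controls the shared code through the statistical complexity of the function class. The private code has no such guarantee. For smooth classes it is not identifiable, and for PA classes even two candidate models can require order $n^4$ samples.

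## 4 Construction

**Twisting along Polygons.** Let $L\ge4$. Let $\zeta$ be the 1-periodic, constant-speed, counterclockwise parametrization of the regular $L$-gon with center $0$ and inradius 1. Take $\zeta(0)$ to be a vertex on the positive first axis. Write
$$(y_1,y_2)=r\,\zeta(\sigma/r),\qquad 0\le\sigma<r .$$
Let $\tau$ be a function of $r,y_3,\dots,y_k$ and some parameters, such as $z$. The *twist by $\tau$* replaces $\sigma$ by $\sigma+\tau$ and leaves $r,y_3,\dots,y_k$ unchanged. It fixes the points with $r=0$.

**Proposition 1.** *Let $\tau$ be PA and $A$-Lipschitz, with $|\tau|\le Ar$. Then the twist is jointly PA in $y$ and the parameters, and its Lipschitz constant is bounded in terms of $A$ alone. For fixed parameters it preserves volume, and its inverse is the twist by $-\tau$.*

For $L=4$, twists preserve $\|y\|_1$. Taking $\Psi$ to be the twist by $\min\{z_1,r\}$ therefore preserves the Laplace density $p\propto e^{-\|c\|_1}$ for every $z$. This gives $\mathcal R=0$ and $\mathcal S>0$, which is the counterexample promised after Theorem 1.

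**Hiding the Dependence.** Under Assumption 2(a), a straight segment cannot stay in a level set of $p$. Polygons with sides of order $1/n$ can, however, keep the density constant up to a relative error of order $n^{-2}$. This explains the threshold for $\mathcal I$.

Maximal correlation sees only the largest singular value of this error, viewed as a kernel in $(z,y)$. We make different values of $y$ oscillate at different frequencies in $z$. The error is then spread over about $n^m$ orthogonal directions, which accounts for the additional factor $n^{-m/2}$.

## 5 Related Work: Nonlinear ICA and Content-Style Identification

The example in Section 2.2 is of a known type; see Hyvärinen & Pajunen (1999) and, for counterfactuals, Nasr-Esfahany & Kıcıman (2023).

The closest precedent for Theorem 1 is Kivva et al. (2022), who identify PA generators when both the true and the learned priors are Gaussian mixtures. We borrow their idea of examining the density inside one linear region, but impose only independence on the learned codes. Wu (2026) proves stability for PA decoders with an unspecified modulus of continuity, and notes that stability fails when the number of regions is unbounded. For the independence criterion, Theorems 2 and 3 give a modulus and its optimal dependence on the traversal number.

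Timilsina et al. (2026) bound the same Jacobian block as $\mathcal E$, using approximate orthogonality of content and style directions in place of independence. The finite-sample analyses of Lyu & Fu (2022) and Han et al. (2026) concern nonlinear ICA with auxiliary variables and shared subspaces, respectively. We are not aware of earlier sharp bounds for private components under the independence criterion.

That curvature forces an error of order $n^{-2}$ with $n$ linear pieces is a standard tool in ReLU approximation theory (Safran & Shamir, 2017; Yarotsky, 2017). Sliding along concentric polygons is likewise a familiar way to obtain area-preserving maps. The testing arguments in Theorem 4 are classical; see Tsybakov (2009) for Assouad's method.

## 6 Conclusion

Independence of the codes identifies the private component for PA maps when the private density has no flat patch. We determined the accuracy that this requires, in maximal correlation and in mutual information, and the resulting minimax rate. We have not determined whether the outer exponent $1/(5+m)$ in Theorem 2 is optimal, or the exact threshold for $\mathcal R$ when $k\le2$. The estimator in Theorem 4 is not claimed to be computationally efficient.

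---

# Supplementary Materials

## A Notation

We write $\Omega=\mathcal Z\times\mathbb R^k$ and $\omega=(z,y)$. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. Regions are closed in the domain and have nonempty, disjoint interiors. Derivatives are understood almost everywhere. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to constants depending only on $D,k,\Lambda$.

The conditional and marginal densities of $\hat c$ are
$$u(z,y)=p(\Psi(z,y))\,|\det\partial_y\Psi(z,y)|,\qquad \nu(y)=\int u(z,y)p_z(z)\,dz.\tag{A.1}$$

Since $\gamma$ is injective, $\mathcal R$ and $\mathcal I$ can be computed with $z$ in place of $\hat z$. By Cauchy–Schwarz,
$$\mathcal R^2=\sup_\phi\frac{{\rm Var}\,\mathbb E[\phi(z)\mid\hat c]}{{\rm Var}\,\phi(z)}=\sup_{\phi'}\frac{{\rm Var}\,\mathbb E[\phi'(\hat c)\mid z]}{{\rm Var}\,\phi'(\hat c)}.\tag{A.2}$$

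We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the standard inequalities ${\rm TV}^2\le H^2\le{\rm KL}\le\chi^2$ and $H^2(P^{\otimes N},P'^{\otimes N})\le NH^2(P,P')$.

Under Assumption 2(a), let $c_0$ minimize $V$. Taylor's formula and $\int p=1$ give
$$C^{-1}e^{-\Lambda|c-c_0|^2/2}\le p(c)\le Ce^{-|c-c_0|^2/(2\Lambda)}.\tag{A.3}$$

## B Proof of Theorem 1

**Step 1.** By continuity and Assumption 1, $h^{(1)}_{\rm S}(z,c^{(1)})=h^{(2)}_{\rm S}(z,c^{(2)})$ everywhere. Fixing $c^{(2)}$, as in Lyu et al. (2022), gives $h(z,c)=(\gamma(z),\delta_z(c))$.

Each $\delta_z$ is continuous and injective, so its image is open by invariance of domain. The image is also closed, being a finite union of closed polyhedra. Hence $\delta_z$ is onto $\mathbb R^k$. Injectivity of $h$ now forces $\gamma$ to be injective.

The map $(z,c)\mapsto(z,\delta_z(c))$ is a continuous bijection of $\Omega$, and thus a homeomorphism by invariance of domain. It is affine and invertible on each region, so $\Psi$ is PA.

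**Step 2.** Independence means that $u(z,y)=\nu(y)$ almost everywhere. Inside a region, $\Psi=Ay+Bz+a$ with $A$ invertible, and $u=|\det A|\,p(Ay+Bz+a)$ is continuous. So $u$ does not depend on $z$ on any small box inside the region.

A nonzero column of $B$ would then give a flat patch. Hence $B=0$ in every region, and by continuity $\Psi$ does not depend on $z$. $\square$

## C Proof of Theorem 2

### C.1 Two Lemmas

**Lemma 1.** *Let $u_{-1},u_0,u_1,a\ge0$ and $\alpha\in[0,1]$, with $u_0\ge e^\alpha\sqrt{u_{-1}u_1}$. Then*
$$\max_j(\sqrt{u_j}-\sqrt a)^2\ge\alpha^2\max\{u_0,a\}/81 .$$

*Proof.* Let $\kappa=\max_j|\sqrt{u_j}-\sqrt a|$. Since $\min\{u_{-1},u_1\}\le e^{-\alpha}u_0$, we have
$$2\kappa\ge(1-e^{-\alpha/2})\sqrt{u_0}\ge\alpha\sqrt{u_0}/4 .$$
Also $\alpha\sqrt a\le\alpha\sqrt{u_0}+\kappa\le9\kappa$. $\square$

Let $\Omega_\eta$ be the set of $\omega$ for which $\omega+[-\eta,\eta]^{D+k}$ lies in the interior of one region.

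**Lemma 2.** *If the traversal number is at most $n$, then ${\rm vol}\big((\mathcal Z\times Y)\setminus\Omega_\eta\big)\lesssim n\eta$ for every unit lattice cube $Y\subset\mathbb R^k$.*

*Proof.* Put $d=D+k$. If the $2d$ points $\omega\pm d\eta e_i$ lie in the interior of the region containing $\omega$, then $\omega\in\Omega_\eta$ by convexity. On almost every line parallel to $e_i$, the regions cut out at most $n$ intervals. The condition for this $i$ therefore fails on a set of length at most $2nd\eta$. Apply Fubini and sum over $i$. $\square$

### C.2 Proof of Theorem 2

The Poincaré inequality on $\mathcal Z$, applied for each $c$, gives $\mathcal S\lesssim\mathcal E$.

Let $s=\max_{i\le D}|\partial\Psi/\partial z_i|$. This is constant on each region and at most $\Lambda$. Differentiating $\delta_z(\Psi(z,y))=y$ gives $\partial_z\delta=-(\partial_c\delta)(\partial_z\Psi)$. Hence $\mathcal E\lesssim\mathbb E\,s(z,\hat c)^2$.

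Fix $z_0\in\mathcal Z$ and put $y_0=\delta_{z_0}(c_0)$. Then $|y-y_0|\le\Lambda(|\Psi(z,y)-c_0|+\sqrt D)$. By (A.1) and (A.3), $u(z,y)\le Ce^{-|y-y_0|^2/C}$. For a unit lattice cube $Y$, let $w_Y$ be the supremum of this bound over $Y$. Put $Y^+=Y+[-1,1]^k$.

**Step 1: Local averages of $u$ depend little on $z$.** Let $0<\eta\le\eta_0$, where $\eta_0$ is a small constant. We use three choices of functions $\bar u(z,y)$ and $\bar\nu(y)$. In each case put
$$\mathsf d=(\sqrt{\bar u}-\sqrt{\bar\nu})^2\le(\bar u-\bar\nu)^2/\bar\nu .$$

- Take $\bar u=u$ and $\bar\nu=\nu$. Then $\int_\Omega\mathsf d\le\Lambda\mathcal I$.

- Let $\bar u$ be the average of $u(\cdot,y)$ over $Q=z+[-\eta,\eta]^D$, defined when $Q\subset\mathcal Z$, and take $\bar\nu=\nu$. The function $\phi=\mathbf 1_Q/((2\eta)^Dp_z)$ has mean 1 and variance at most $\Lambda(2\eta)^{-D}$. Its conditional mean given $\hat c=y$ is $\bar u/\nu$. By (A.2), $\int\mathsf d\,dy\lesssim\mathcal R^2\eta^{-D}$ for each such $z$.

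- Let $\bar u$ and $\bar\nu$ be the averages of $u(z,\cdot)$ and $\nu$ over $Q=y+[-\eta,\eta]^k$. The function $\phi'=\mathbf 1_Q/(2\eta)^k$ has mean $\bar\nu$ and variance at most $\bar\nu(2\eta)^{-k}$. Its conditional mean given $z$ is $\bar u$. By (A.2), $\int\mathsf d\,dz\lesssim\mathcal R^2\eta^{-k}$ for each $y$.

For either $(\Delta,j)=(\mathcal I,0)$ or $(\Delta,j)=(\mathcal R^2,m)$, one of these choices therefore satisfies
$$\int_{y\in Y^+}\mathsf d\;\lesssim\;\Delta\eta^{-j},\tag{C.1}$$
where the integral is over the points at which $\bar u$ is defined.

**Step 2: Motion forces curvature.** Suppose that the averaging window at $\omega$ lies inside one region. Then $\bar u(\omega)=K\bar p(\Psi(\omega))$, where $\bar p(c)=\mathbb E\,p(c+\xi)$. The constant $K$ and the law of $\xi$ depend on $\omega$ only through its region, and $|\xi|\le C\eta$.

Tilting the law of $\xi$ by $p(c+\xi)$ gives
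$$\nabla^2(-\log\bar p)(c)=\widetilde{\mathbb E}\,\nabla^2V(c+\xi)-\widetilde{\rm Cov}\big(\nabla V(c+\xi)\big)\succeq(\Lambda^{-1}-C\eta^2)I\succeq\frac{I}{2\Lambda}.$$

Fix $\beta\in(0,\Lambda]$ and let $A_\eta=\Omega_\eta\cap\{s>\beta\}$. For $\omega\in A_{2\eta}$, choose $i\le D$ with $|\partial\Psi/\partial z_i|>\beta$. Strong convexity gives
$$\bar u(\omega)\ge e^{\beta^2\eta^2/(4\Lambda)}\sqrt{\bar u(\omega-\eta e_i)\,\bar u(\omega+\eta e_i)}.\tag{C.2}$$
The three points have the same $y$. Lemma 1 with $a=\bar\nu(y)$ therefore yields
$$(\beta\eta)^4\,\bar u(\omega)\lesssim\sum_{i\le D}\ \sum_{l\in\{-1,0,1\}}\mathsf d(\omega+l\eta e_i).\tag{C.3}$$

**Step 3: Integration.** By Fubini,
$$\int_{A_{3\eta}\cap\{y\in Y\}}u\le\int_{A_{2\eta}\cap\{y\in Y^+\}}\bar u .$$
Combining this with (C.3), (C.1) and Lemma 2 gives
$$\Pr(s>\beta,\ \hat c\in Y)\lesssim w_Yn\eta+\Delta\beta^{-4}\eta^{-4-j}.\tag{C.4}$$
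The left side is $O(w_Y)$, so (C.4) also holds for $\eta>\eta_0$.

Minimize over $\eta>0$ separately for each $Y$, and then sum. Since $\sum_Yw_Y^{(4+j)/(5+j)}\lesssim1$, we obtain
$$\Pr(s>\beta)\lesssim\big(n^{4+j}\Delta\beta^{-4}\big)^{1/(5+j)} .$$
Finally,
$$\mathbb Es^2=\int_0^\Lambda2\beta\Pr(s>\beta)\,d\beta\lesssim(n^{4+j}\Delta)^{1/(5+j)}.\qquad\square$$

## D Proof of Theorem 3

In each example we specify $\Psi$, and set $f^{(1)}(z,c)=(z,\Psi(z,\cdot)^{-1}(c))$ and $f^{(2)}={\rm id}$. Every $\Psi(z,\cdot)$ will preserve volume, so $u=p\circ\Psi$.

### D.1 A Lemma on Oscillating Densities

**Lemma 3.** *Suppose that $u(z,y)=p_*(y)\,\kappa_y(\vartheta(z,y))$, where $\kappa_y$ is 1-periodic and $\lambda(y)$-Lipschitz. Then*
$$\mathcal I\le\int\frac{p_*^2\lambda^2}{\nu}\,dy,\qquad \mathcal R^2\le\sup_{\|\psi\|_2^2\le\Lambda}\ \sum_{j\ne0}\frac1{j^2}\int\frac{p_*^2\lambda^2}{\nu}\,\Big|\int_{\mathcal Z}\psi\,e^{2\pi{\rm i}j\vartheta}dz\Big|^2dy .$$
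*Moreover, for every complex $\psi\in L^2(\mathcal Z)$ and $T>0$,*
$$\sum_{b\in\mathbb Z^D}\Big|\int_{\mathcal Z}\psi\,e^{2\pi{\rm i}\langle b,z\rangle/T}dz\Big|^2\le(1+T)^D\|\psi\|_2^2.\tag{D.1}$$

*Proof.* The first bound follows from ${\rm KL}\le\chi^2$, which here reads
$$\mathcal I\le\int\frac{{\rm Var}_z\,u(z,y)}{\nu(y)}\,dy.\tag{D.2}$$

For the second, let $\phi(z)$ have mean 0 and variance 1, and put $\psi=\phi p_z$. Then $\int\psi=0$, $\|\psi\|_2^2\le\Lambda$, and
$${\rm Var}\,\mathbb E[\phi\mid\hat c]=\int\nu^{-1}\Big(\int\psi u\,dz\Big)^2dy .$$
Expand $\kappa_y$ in its Fourier series. The constant term drops out, and $\sum_jj^2|\hat\kappa_y(j)|^2\le\lambda(y)^2$. Now apply Cauchy–Schwarz.

For (D.1), periodize $\psi$ with period $T$ and apply Parseval. At most $\lceil1/T\rceil^D$ translates overlap, so the sum is at most $(T\lceil1/T\rceil)^D\|\psi\|_2^2$. $\square$

### D.2 Proof of Part (a)

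**A local twist.** Take the twist along squares by
$$\tau=\big[\min\{t,\,1-t,\,r,\,1-r,\,1-|y_3|,\dots,1-|y_k|\}\big]_+ .$$
Conjugate it by a dilation to obtain a fixed PA map $\Phi(t,y)$ that equals $y$ unless $0<t<1$ and $|y|<1/2$. It changes only $y_1$ and $y_2$. Its inverse in $y$ has nonzero $t$-derivative on a set of positive measure.

Translate so that $c_0=0$. By (A.3), $p\asymp1$ on $[0,1]^k$. Divide $[0,1]^k$ into $L^k$ cubes $Q$ with centers $y_Q$. Since $k\ge3$, there is an orthogonal matrix $O_Q$ whose first two columns are orthogonal to $\nabla V(y_Q)$. Define
$$\Phi_Q(t,y)=y_Q+L^{-1}O_Q\,\Phi\big(t,LO_Q^\top(y-y_Q)\big).$$
For each $t$, this is a volume-preserving bijection of $Q$ that fixes its boundary.

Because $\partial_t\Phi_Q\perp\nabla V(y_Q)$,
$$|\partial_tV(\Phi_Q)|=\big|\langle\nabla V(\Phi_Q)-\nabla V(y_Q),\partial_t\Phi_Q\rangle\big|\lesssim L^{-2}.$$
Consequently, $\kappa_y(t)=p(\Phi_Q(t,y))/p(y)$ satisfies
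$$\kappa_y(0)=\kappa_y(1)=1,\qquad \kappa_y\asymp1,\qquad|\kappa_y'|\lesssim L^{-2}.\tag{D.3}$$

**Assigning frequencies.** Give each $Q$ a vector $b_Q\in\{L,\dots,2L-1\}^D$, using each vector at most $L^{k-m}$ times. Put
$$\Psi(z,y)=\Phi_Q\big(\langle b_Q,z\rangle\bmod1,\ y\big)\quad\text{for }y\in Q,$$
and $\Psi(z,y)=y$ outside $[0,1]^k$.

Both $\Psi$ and $\delta$ are PA, with Lipschitz constants depending only on $D$ and $k$. A line parallel to a $z$-axis crosses at most $2L+1$ periods, and a line parallel to a $y$-axis crosses at most $L$ cubes. The traversal number is thus $O(L)$, and we take $L=\lfloor n/C\rfloor$.

Under Lebesgue measure, $\langle b_Q,z\rangle\bmod1$ is uniform. Since $|b_Q|\ge L$, each cube contributes $\gtrsim L^{-k}$ to $\mathcal E$. Hence $\mathcal E\gtrsim1$.

Apply Lemma 3 with $p_*=p$, and with $\lambda=0$ outside $[0,1]^k$. By (D.3), and by (D.1) with $T=1/|j|$,
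$$\mathcal R^2\lesssim L^{-4}L^{-k}L^{k-m}\sup_\psi\sum_{j\ne0}\frac1{j^2}\sum_{b\in\mathbb Z^D}\Big|\int\psi\,e^{2\pi{\rm i}j\langle b,z\rangle}dz\Big|^2\lesssim L^{-4-m}.\qquad\square$$

### D.3 Proof of Part (b)

Let $\ell=\lfloor n/C\rfloor$ and $L=\lceil\ell/\varepsilon\rceil$. Divide the range $[0,1]^{k+1}$ of $(z_1,y)$ into cells of side $1/L$, indexed by $(j_0,\dots,j_k)\in\{0,\dots,L-1\}^{k+1}$. Call a cell *active* if $(j_0+\dots+j_k)\bmod L<\ell$. There are $\ell L^k$ active cells, of total volume $\ell/L\in[\varepsilon/2,\varepsilon]$.

On an active cell whose $y$-cube is $Q$, put $\Psi=\Phi_Q(Lz_1-j_0,y)$. Elsewhere put $\Psi=y$. The Lipschitz bounds are as in part (a).

To count regions, note that the active cells lie in the $k+1$ slabs
$$iL\le L(z_1+y_1+\dots+y_k)\le iL+\ell+k,\qquad0\le i\le k .$$
Cut $\Omega$ along the boundaries of these slabs and along the hyperplanes $y_i\in\{0,1\}$. Within the slabs, and for $y\in[0,1]^k$, cut further along the grid and along the regions of the $\Phi_Q$. All resulting pieces are convex.

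A line parallel to the $z_1$-axis or to a $y$-axis spends length $O(\ell/L)$ in the slabs. Nothing depends on $z_2,\dots,z_D$. So the traversal number is $O(\ell)$, which is at most $n$ for a suitable $C$.

Each active cell contributes $\gtrsim L^{-k-1}$ to $\mathcal E$, so $\mathcal E\gtrsim\varepsilon$. By (D.2) and (D.3),
$$\mathcal I\le\iint\frac{(u-p)^2}{\nu}\,p_z\,dz\,dy\lesssim\varepsilon L^{-4}\lesssim\varepsilon^5n^{-4}.\qquad\square$$

### D.4 Proof of Part (c)

**The encoder.** For $a\ge0$ and $v\in[0,1]$, define the approximate product
$$\mu(a,v)=L^{-1}\big(\lfloor La\rfloor v+\min\{La-\lfloor La\rfloor,\,v\}\big).$$
For bounded $a$, it is PA and Lipschitz uniformly in $L$. It is nondecreasing in both arguments, 1-Lipschitz in $a$, and concave in $v$. It also satisfies
$$|\mu(a,v)-av|\le v/L,\qquad\mu(a,1)=a,\qquad\mu(a+1/L,v)=\mu(a,v)+v/L.\tag{D.4}$$

Let
$$\chi(w)=\sum_{j=1}^L2^{-j}\min\{(|w|-j+1)_+,1\}\in[0,1).$$
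For standard normal $w$, the law of $\chi(w)$ has a density bounded uniformly in $L$, apart from one atom of mass $\Pr(|w|\ge L)\lesssim1/L$.

If $k\ge D+2$, set
$$a(z,y)=\sum_{i=1}^D\mu\big(\chi(y_{i+2}),z_i\big).$$
Otherwise set $a=z_1$. Let $\Psi$ be the twist along $L$-gons by $\tau=\mu(a,\min\{r,1\})$. Proposition 1 applies with $A$ depending only on $D$.

**Counting regions.** Take the regions determined by the starting side of the polygon, the linear pieces of the functions defining $\tau$, and the integer $\lfloor L(\sigma+\tau)/r\rfloor$. They are convex polyhedra.

Along a line parallel to a $z_i$-axis or a $y_{i+2}$-axis, $\chi$, $a$ and $\tau$ are monotone on each of at most two subintervals. Each item of this description thus changes $O(L)$ times.

Along a line parallel to the $y_1$- or $y_2$-axis, $a$ is constant and $r$ is convex. The ratio $\sigma/r$ has bounded variation, and $\tau/r$ is a bounded, nonincreasing function of $r$. Hence $L(\sigma+\tau)/r$ has variation $O(L)$. It is linear-fractional, and so monotone, on each of $O(L)$ intervals. Its integer part therefore changes $O(L)$ times.

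The traversal number is thus $O(L)$, and we take $L=\lfloor n/C\rfloor$.

**The residual.** As $L\to\infty$, $\delta_z(c)$ converges to the rotation of $(c_1,c_2)$ through the angle $-2\pi a_\infty/\max\{|(c_1,c_2)|,1\}$. Here $a_\infty=\lim a$ is, for almost every $c$, a nonzero linear function of $z$.

For an independent copy $z'$ of $z$, we have $\mathcal S=\frac12\mathbb E|\delta_z(c)-\delta_{z'}(c)|^2$. Fatou's lemma and $p_z\ge\Lambda^{-1}$ give $\mathcal S\gtrsim1$ for large $L$.

**The dependence.** Put $\rho=\max\{r,1\}$ and $p_*(y)=(2\pi)^{-k/2}\exp(-(r^2+y_3^2+\dots+y_k^2)/2)$. Then
$$u=p_*\exp\Big(-\frac{r^2}2\Big(\big|\zeta\big(\tfrac{\sigma+\tau}r\big)\big|^2-1\Big)\Big).$$
The function $|\zeta|^2-1$ has period $1/L$, takes values in $[0,\tan^2(\pi/L)]$, and is $O(1/L)$-Lipschitz. By (D.4), increasing $a$ by $\rho/L$ increases $\tau/r$ by exactly $1/L$.

Lemma 3 therefore applies with $\vartheta=La/\rho$ and $\lambda=C\rho^2L^{-2}$. For large $L$, we also have $\nu\ge p_*e^{-r^2/4}$. This gives $\mathcal I\lesssim L^{-4}$.

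Now let $k\ge D+2$. Write $L\chi(y_{i+2})=b_i+\xi_i$ with $b_i\in\mathbb Z$ and $\xi_i\in[0,1)$. Then
$$La=\langle b,z\rangle+\sum_i\min\{\xi_i,z_i\}.$$
When $y_3,\dots,y_k$ are standard normal, the pairs $(b_i,\xi_i)$ are independent. The law of each is at most $C/L$ times the product of counting measure and a measure of mass 2, namely Lebesgue measure on $[0,1)$ plus one point mass.

For fixed $\xi$, $r$ and $j$, absorb the unimodular factor arising from $\sum_i\min\{\xi_i,z_i\}$ into $\psi$. Then (D.1) with $T=\rho/|j|$ gives
$$\mathbb E_{y_3,\dots,y_k}\Big|\int\psi\,e^{2\pi{\rm i}j\vartheta}dz\Big|^2\lesssim L^{-D}\rho^D .$$
Lemma 3 now yields
$$\mathcal R^2\lesssim L^{-4-D}\int_{\mathbb R^2}\rho^{4+D}e^{-r^2/4}\,dy_1dy_2\lesssim L^{-4-D}.$$
Since $m=D$ in this case, the proof is complete. $\square$

## E Proof of Theorem 4

### E.1 The Upper Bound

Take likelihoods with respect to the sum of the laws in the class, and let $P$ be the true law. A fixed member $P'$ has likelihood at least that of $P$ with probability at most $e^{-NH^2(P,P')/2}$. This is Markov's inequality for the square root of the likelihood ratio. A union bound shows that the selected member has $\mathbb EH^2\lesssim W/N$.

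The Lipschitz bound gives $\mathcal E\lesssim1$. By Jensen's inequality, it remains to prove the following claim: if $H^2(P,P')=\epsilon$, then the encoder $f'$ satisfies
$$\mathcal E\lesssim(n^4\epsilon)^{1/5},\qquad\mathbb E_P\|\partial\hat z/\partial c\|_F^2\lesssim\epsilon .$$

We use the inequality
$$\mathbb E_P\varphi\le2\mathbb E_{P'}\varphi+2\epsilon\sup\varphi\qquad(\varphi\ge0),\tag{E.1}$$
and its counterpart with $P$ and $P'$ exchanged. Write $h=f'\circ g$ and $F=f\circ g'$, and denote the latents of the primed model by $(t,y)$.

**Step 1: The shared code.** The primed shared outputs agree $P'$-almost surely. So they agree with $P$-probability at least $1-2\epsilon$. Fixing a suitable value of $c^{(2)}$ gives a PA map $\gamma$ such that $h_{\rm S}(z,c)=\gamma(z)$ with $P$-probability at least $1-2\epsilon$. Almost everywhere on this event, $\partial_ch_{\rm S}=0$. This proves the bound for $\hat z$.

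By symmetry, there is a PA map $\gamma'$ such that $F_{\rm S}(t,y)=\gamma'(t)$ with $P'$-probability at least $1-2\epsilon$. Let
$$\mathcal G=\big\{x\in g(\Omega)\cap g'(\Omega):\ f'_{\rm S}(x)=\gamma(f_{\rm S}(x)),\ \ f_{\rm S}(x)=\gamma'(f'_{\rm S}(x))\big\}.$$
By (E.1), its complement has probability $O(\epsilon)$ under both laws.

Put $G=f'(\mathcal G)$. Then $F$ maps $G$ bijectively onto $f(\mathcal G)$, with inverse $h$. It maps each nonempty slice $G_t$ onto the slice of $f(\mathcal G)$ at $z=\gamma'(t)$. Its Jacobian is block triangular almost everywhere on $G$.

**Step 2: Removing the shared density.** Define
$$u=p(F_{\rm P})|\det\partial_yF_{\rm P}|,\qquad \pi(t)=p_z(\gamma'(t))|\det\partial_t\gamma'|,\qquad \varrho(t)=\int_{G_t}u\,dy,$$
where $p_z$ is extended by zero. For nonempty $G_t$, we have $\varrho(t)=P(\mathcal G\mid z=\gamma'(t))$.

On the event $\mathcal G$, the code $f'(x)$ has density $\pi u\mathbf 1_G$ under $P$, and density $p_z'p'\mathbf 1_G$ under $P'$. Hence
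$$\int_\Omega\big(\sqrt{\pi u\mathbf 1_G}-\sqrt{p_z'p'}\big)^2\lesssim\epsilon.\tag{E.2}$$

The reverse triangle inequality in $L^2(dy)$ gives $\int(\sqrt{\pi\varrho}-\sqrt{p_z'})^2dt\lesssim\epsilon$. Also,
$$\int\pi\varrho(1-\varrho)\,dt=\mathbb E_P\big[\mathbf 1_{\mathcal G}\,P(\mathcal G^c\mid z)\big]\lesssim\epsilon .$$
Since $(1-\sqrt\varrho)^2\le1-\varrho$, these two bounds imply
$$\int\varrho\big(\sqrt\pi-\sqrt{p_z'}\big)^2\le2\int\pi\varrho(1-\sqrt\varrho)^2+2\int\big(\sqrt{\pi\varrho}-\sqrt{p_z'}\big)^2\lesssim\epsilon .$$

We may therefore replace $\pi$ by $p_z'$ in (E.2). Using $p_z'\ge\Lambda^{-1}$, we obtain
$$\int_\Omega\mathsf d\lesssim\epsilon,\qquad\text{where }\mathsf d=\min\big\{p',(\sqrt u-\sqrt{p'})^2\big\}.$$

**Step 3: The private code.** Define $s$ and $A_\eta$ as in Appendix C, with $F_{\rm P}$ in place of $\Psi$. Inequality (C.2) holds for $u$, including on regions where the determinant vanishes.

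Apply Lemma 1 with $a=p'(y)$. Its lower bound $\alpha^2a/81$ is at most $a$, so the truncation in $\mathsf d$ is harmless. We obtain (C.3) with $p'(y)$ in place of $\bar u(\omega)$. Together with Lemma 2, this gives
$$P'(s>\beta,\ y\in Y)\lesssim w_Yn\eta+\epsilon(\beta\eta)^{-4},\qquad w_Y=\sup_Yp' .$$
The calculation following (C.4) then yields $\mathbb E_{P'}s^2\lesssim(n^4\epsilon)^{1/5}$.

Almost everywhere on $G$, the Jacobians of $F$ and $h$ at corresponding points are inverse block triangular matrices. Thus
$$\partial_zh_{\rm P}=-(\partial_ch_{\rm P})(\partial_tF_{\rm P})(\partial_zh_{\rm S}),$$
and $\|\partial_zh_{\rm P}\|_F\lesssim s$. Transfer this bound to $P$ by (E.1), and use the Lipschitz bound outside $\mathcal G$. Since $\epsilon\le2$,
$$\mathcal E\lesssim(n^4\epsilon)^{1/5}+\epsilon\lesssim(n^4\epsilon)^{1/5}.\qquad\square$$

### E.2 The Lower Bound

**The class.** Use the construction of Section D.3, with $\varepsilon$ to be chosen. For large $n$ it has $\ell L^k\ge\ell^{k+1}\ge n^k\ge W$ active cells. Split them into $W$ groups of nearly equal size, each of volume $\asymp\varepsilon/W$.

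For $\theta\in\{0,1\}^W$, let $\Psi_\theta$ use the twists only in the groups with $\theta_j=1$. Put
$$f_\theta(z,y)=(z,\Psi_\theta(z,y)),\qquad g_\theta=f_\theta^{-1},$$
and use identity maps for view 2. On each cell, $f_{\theta'}\circ g_\theta$ is the identity, a local twist, or its inverse. The count in Section D.3 thus shows that these models form a $(W,n)$-class.

The first view has density $p_z(z)\,p(\Psi_\theta(z,y))$. The second view adds only the independent variable $c^{(2)}$. If $\theta$ and $\theta'$ differ in one coordinate, (D.3) gives
$$H^2(P_\theta,P_{\theta'})\lesssim\frac\varepsilon WL^{-4}\lesssim\frac{\varepsilon^5}{Wn^4}.$$
Choose $\varepsilon=\min\{1,C^{-1}(Wn^4/N)^{1/5}\}$ with $C$ large. The two $N$-sample laws are then within total variation distance $1/2$.

**The loss.** Let $\hat f:\Omega\to\mathbb R^{D+k}$ be $\Lambda$-bi-Lipschitz, and put $B=\partial_z\hat f_{\rm P}$ and $A=\partial_y\hat f_{\rm P}$. On group $j$, the integrand of $\mathcal E$ at the observed point is $\|B+\theta_jAv\|_F^2$. Here $v=(\partial_zg_{\mathbf 1,{\rm P}})\circ f_{\mathbf 1}$, with $\mathbf 1=(1,\dots,1)$. We have $\|v\|\le\Lambda$, and the integral of $\|v\|^2$ over each group is $\gtrsim\varepsilon/W$.

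The bi-Lipschitz property gives $|B^\top e|+|A^\top e|\ge1/\Lambda$ for every unit vector $e$. So either $\|B\|\ge1/(2\Lambda)$, or all singular values of $A$ are at least $1/(2\Lambda)$. In both cases,
$$\|B\|_F^2+\|B+Av\|_F^2\gtrsim\|v\|^2 .$$

The densities are $\gtrsim1$ on the cells. Hence, for every $\hat f$, the losses on group $j$ under $\theta_j=0$ and under $\theta_j=1$ sum to $\gtrsim\varepsilon/W$. By the total variation bound, so do the expected losses of any estimator under two members that differ only in $\theta_j$. Averaging over $\theta$ and summing over $j$ gives $\max_\theta\mathbb E_\theta[\mathcal E]\gtrsim\varepsilon$. $\square$

## F Proof of Proposition 1

The map $\Gamma(r,\sigma)=r\zeta(\sigma/r)$ is linear on each cone $jr/L\le\sigma\le(j+1)r/L$. Its partial derivatives are $\zeta-(\sigma/r)\zeta'$ and $\zeta'$. Its determinant $\det(\zeta,\zeta')$ equals the perimeter of the polygon, which is the same on all cones and lies in $[2\pi,8]$. For $|\sigma|\le(A+1)r$, the Jacobian of $\Gamma$ and its inverse are therefore bounded in terms of $A$, and only finitely many cones occur.

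In the coordinates $(r,\sigma,y_3,\dots,y_k)$, the twist is a PA shear with determinant 1. It is continuous across $\sigma=0$ because $\zeta$ is periodic, and at $r=0$ because $r$ is preserved. It is thus a volume-preserving PA map with bounded Jacobian, which gives the Lipschitz bound. Since the twist does not change the arguments of $\tau$, the twist by $-\tau$ inverts it. $\square$
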